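# A short convergence analysis of the two-step parameterized iteration method for complex symmetric linear systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Huang, Wang, Xu and Cui introduced the two-step parameterized (TSP) iteration method for $(W+iT)x=b$, where $W$ and $T$ are real symmetric positive semi-definite matrices and at least one is positive definite. We give a short, self-contained proof of their convergence theorem and, for nonzero $W$ and $T$, of their formulas for the quasi-optimal parameters. When the matrix pair and the scaling parameters are described by angles, the minimax problem for the parameters amounts to finding the midpoint of an interval. No derivatives, case distinctions or earlier optimization lemmas are needed. The argument also repairs a norm identity in the original proof and shows that the upper bound for the spectral radius is attained at the quasi-optimal parameters.

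**MSC:** 65F10, 65F50

**Keywords:** Complex symmetric linear systems; Two-step parameterized iteration method; Convergence properties; Quasi-optimal parameters; Matrix phases

## 1. Introduction

This paper concerns the linear system

$$Ax\equiv(W+iT)x=b, \tag{1}$$

in which $b\in\mathbb C^n$, the matrices $W,T\in\mathbb R^{n\times n}$ are symmetric positive semi-definite, and at least one of them is positive definite. These assumptions are in force throughout.

Many splitting methods for (1) descend from the Hermitian and skew-Hermitian splitting (HSS) method of Bai, Golub and Ng [1] and its modifications by Bai, Benzi and Chen [2,3]. Hezari et al. [4] multiplied (1) by a complex number before splitting it, which gave the scale-splitting method. Two-step versions are due to Zheng et al. [5] and Salkuyeh [6]. Xiao and Wang [7] added a relaxation parameter and obtained the parameterized variant of the fixed-point iteration adding the asymmetric error (PFPAE).

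**The PFPAE iteration method:** Fix $\alpha,\omega>0$ and a starting vector $x^{(0)}$. For $k\ge0$, set

$$x^{(k+1)}=x^{(k)}+\alpha(\omega-i)(\omega W+T)^{-1}(b-Ax^{(k)}). \tag{2}$$

Huang, Wang, Xu and Cui [8] alternated two steps of this kind to form the two-step parameterized (TSP) iteration method. Their main result bounds its spectral radius, gives a range of convergence, and identifies the parameters that minimize the bound [8, Theorems 3.1, 3.3 and 3.4]. These parameters are called quasi-optimal.

Most of the proof in [8] is spent on two minimax problems. One is quoted from Hezari et al. [9, Lemma 2.4], where it is solved by cases. The other is solved in [8, Theorem 3.2] by further cases and piecewise differentiation. Calculations with radicals and a corollary from [7] then complete the argument. The shortest treatment of the two minimax problems that we know is that of Salkuyeh and Siahkolaei [10, Theorem 2], who studied the unrelaxed method with $W$ positive definite. They diagonalize $W^{-1/2}TW^{-1/2}$, locate the minimum as a crossing of two graphs, and solve a quadratic equation. They also observe that the two minimizers are reciprocal.

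Here both minimax problems are replaced by one formula, (6) below, which displays the minimizer and the minimum value together. The remaining assertions follow from a completed square and the half-angle formulas. The only result of matrix theory that we use is the spectral theorem.

The ingredients are not new. Describing a definite pair by angles is classical (see Stewart [11]), and these angles are the phases of $A$ in the sense of Wang et al. [12]. Li and Ma [13] used a rotation by $e^{-i\theta}$ to precondition (1). Xie, Chen and Qiu [14] rotate a sectorial matrix by the midpoint of its phases in a Richardson iteration. The use of the arithmetic–geometric mean inequality is taken from [8]. Our contribution is the short proof obtained by combining these ideas.

Section 2 recalls the TSP iteration method, and Section 3 contains the proof. Section 4 draws a consequence for the comparison with the PFPAE iteration method, and Section 5 concludes.

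We write $\rho(H)$ for the spectral radius of a matrix $H$, $\|H\|_2$ for its spectral norm and $H^{\top}$ for its transpose. Trigonometric functions of a diagonal matrix act on its diagonal entries.

## 2. The two-step parameterized (TSP) iteration method

We state the method of [8] in its equivalent residual form.

**The TSP iteration method:** Fix $\alpha,\omega,\delta>0$ and a starting vector $x^{(0)}$. For $k\ge0$, set

$$\begin{cases}
x^{(k+\frac12)}=x^{(k)}+\alpha(\omega-i)(\omega W+T)^{-1}(b-Ax^{(k)}),\\[2pt]
x^{(k+1)}=x^{(k+\frac12)}+\alpha(1-\delta i)(\delta T+W)^{-1}(b-Ax^{(k+\frac12)}).
\end{cases} \tag{3}$$

Both inverted matrices are positive definite. Put

$$K_\omega=(\omega W+T)^{-1}(\omega T-W),\qquad L_\delta=(\delta T+W)^{-1}(T-\delta W).$$

The solution of (1) is fixed by both half-steps, and each full step multiplies the error by

$$\mathcal T(\alpha,\omega,\delta)=[(1-\alpha)I-i\alpha L_\delta]\,[(1-\alpha)I-i\alpha K_\omega]. \tag{4}$$

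Hence the method converges from every starting vector if and only if $\rho(\mathcal T(\alpha,\omega,\delta))<1$.

**Remark 2.1.** The second half-step of (3) is the first one with $\omega$ replaced by $1/\delta$. In particular, $L_\delta=K_{1/\delta}$.

## 3. Convergence analysis of the TSP iteration method

We describe the two scaling parameters by angles:

$$\omega=\cot\varphi,\qquad \delta=\tan\psi,\qquad 0<\varphi,\psi<\frac\pi2 .$$

**Lemma 3.1.** *There are a real nonsingular matrix $X$ and a matrix $\Theta=\operatorname{diag}(\theta_1,\dots,\theta_n)$, with $0\le\theta_1\le\dots\le\theta_n\le\pi/2$, such that $X^{\top}WX=\cos\Theta$ and $X^{\top}TX=\sin\Theta$. For all $\omega,\delta>0$,*

$$X^{-1}K_\omega X=\tan(\Theta-\varphi I),\qquad X^{-1}L_\delta X=\tan(\Theta-\psi I). \tag{5}$$

*Consequently, with $m=(\theta_1+\theta_n)/2$ and $h=(\theta_n-\theta_1)/2$,*

$$\rho(K_\omega)=\tan(h+|\varphi-m|),\qquad \rho(L_\delta)=\tan(h+|\psi-m|). \tag{6}$$

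**Proof.** The matrix $P=W+T$ is positive definite. Choose an orthogonal $Q$ that diagonalizes $P^{-1/2}WP^{-1/2}$, and put $X=P^{-1/2}Q$. Then $X^{\top}WX$ and $X^{\top}TX$ are nonnegative diagonal matrices with sum $I$. Rescaling and reordering the columns of $X$ turns them into $\cos\Theta$ and $\sin\Theta$.

By the subtraction formulas,

$$\sin\varphi\;X^{\top}(\omega W+T)X=\cos(\Theta-\varphi I),\qquad \sin\varphi\;X^{\top}(\omega T-W)X=\sin(\Theta-\varphi I).$$

Since $|\theta_j-\varphi|<\pi/2$, we may divide, and this gives (5) for $K_\omega$. Then (6) follows from $\max_j|\theta_j-\varphi|=h+|\varphi-m|$. The statements for $L_\delta=K_{\cot\psi}$ are the same with $\psi$ in place of $\varphi$. ■

The following is the convergence theorem [8, Theorem 3.1].

**Theorem 3.1.** *Let $W$ and $T$ be symmetric positive semi-definite, at least one being positive definite. For $\alpha,\omega,\delta>0$, put $s=\frac12\big(\rho^2(K_\omega)+\rho^2(L_\delta)\big)$. Then*

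$$\rho(\mathcal T(\alpha,\omega,\delta))\le\gamma(\alpha,\omega,\delta):=(1-\alpha)^2+\alpha^2s. \tag{7}$$

*If $0<\alpha<2/(1+s)$, then $\gamma(\alpha,\omega,\delta)<1$ and the TSP iteration converges to the solution of (1). For fixed $\omega$ and $\delta$, the bound has the unique minimum point $\alpha=1/(1+s)$ and the minimum value $s/(1+s)$.*

**Proof.** By (4) and (5), the eigenvalues of $\mathcal T(\alpha,\omega,\delta)$ are

$$\lambda_j=\big(1-\alpha-i\alpha\tan(\theta_j-\psi)\big)\big(1-\alpha-i\alpha\tan(\theta_j-\varphi)\big). \tag{8}$$

The inequality $|uv|\le\frac12(|u|^2+|v|^2)$ gives (7). The other assertions are read off from

$$\gamma(\alpha,\omega,\delta)=1-\alpha\big(2-(1+s)\alpha\big)=\frac{s}{1+s}+(1+s)\Big(\alpha-\frac1{1+s}\Big)^2. \qquad ■$$

We next minimize over all three parameters, which gives [8, Theorems 3.3 and 3.4].

**Theorem 3.2.** *Under the assumptions of Theorem 3.1, let $W$ and $T$ be nonzero.*

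*(1) The unique minimum point of $\gamma$ over $\alpha,\omega,\delta>0$, and the minimum value $\gamma^*$, are*

$$\alpha^*=\cos^2h,\qquad \omega^*=\cot m,\qquad \delta^*=\tan m,\qquad \gamma^*=\sin^2h. \tag{9}$$

*Moreover, $\rho(K_{\omega^*})=\rho(L_{\delta^*})=\tan h$ and*

$$\rho(\mathcal T(\alpha^*,\omega^*,\delta^*))=\gamma^*<\frac12<\alpha^*\le1,$$

*where $\alpha^*=1$ only if $T$ is a multiple of $W$.*

*(2) Let $W$ be positive definite, let $\mu_1$ and $\mu_n$ be the smallest and largest eigenvalues of $W^{-1}T$, and put $R=\sqrt{(1+\mu_1^2)(1+\mu_n^2)}$. Then*

$$\omega^*=\frac{R+1-\mu_1\mu_n}{\mu_1+\mu_n},\qquad \delta^*=\frac{R-1+\mu_1\mu_n}{\mu_1+\mu_n},\qquad \tan h=\frac{\delta^*-\mu_1}{1+\delta^*\mu_1}=\frac{1-\omega^*\mu_1}{\omega^*+\mu_1}, \tag{10}$$

$$1-\alpha^*=\gamma^*=\frac{R-1-\mu_1\mu_n}{2R}\le\frac{\mu_n-\mu_1}{2\mu_n(1+\mu_1^2)}. \tag{11}$$

**Proof.** (1) Since $W$ and $T$ are nonzero, $0<m<\pi/2$, so $m$ is an admissible value of $\varphi$ and $\psi$. By (6), $s\ge\tan^2h$, with equality exactly when $\varphi=\psi=m$. As $s/(1+s)$ is strictly increasing, Theorem 3.1 gives (9). For $\varphi=\psi=m$, formula (8) gives $|\lambda_n|=(1-\alpha)^2+\alpha^2\tan^2h$, so (7) is an equality.

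One of $W$, $T$ is positive definite, so $\theta_n<\pi/2$ or $\theta_1>0$. Hence $h<\pi/4$, that is, $\gamma^*<\frac12<\alpha^*$. If $\alpha^*=1$, then $h=0$ and $T=(\tan m)W$.

(2) We have $X^{-1}W^{-1}TX=\tan\Theta$, so $\mu_1=\tan\theta_1$ and $\mu_n=\tan\theta_n$. Therefore

$$Re^{2im}=(1+i\mu_1)(1+i\mu_n),\qquad Re^{2ih}=(1-i\mu_1)(1+i\mu_n).$$

Take real and imaginary parts and substitute them in

$$\cot m=\frac{1+\cos2m}{\sin2m},\qquad \tan m=\frac{1-\cos2m}{\sin2m},\qquad \sin^2h=\frac{1-\cos2h}{2}.$$

Together with $\tan h=\tan(m-\theta_1)$, this gives all the equalities in (10) and (11). Finally, $0\le\cos2h\le1$ and $\mu_n(\mu_n-\mu_1)\le1+\mu_n^2$, so

$$2\gamma^*=1-\cos2h\le\sin^22h=\frac{(\mu_n-\mu_1)^2}{(1+\mu_1^2)(1+\mu_n^2)}\le\frac{\mu_n-\mu_1}{\mu_n(1+\mu_1^2)}. \qquad ■$$

**Remark 3.1.** Multiplying the numerator and denominator of $\gamma^*$ in (11) by $R-1+\mu_1\mu_n>0$ gives the form printed in [8, (18)]:

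$$\gamma^*=\frac{2+\mu_1^2+\mu_n^2-2R}{2\,[R^2+(\mu_1\mu_n-1)R]}.$$

The inequality in (11) is [8, (19)]. Two degenerate cases are left implicit in [8]. The condition $T\ne0$ is needed there too, since the formulas divide by $\mu_1+\mu_n$. The strict inequality $\alpha^*<1$ of [8, Theorem 3.4] requires $\mu_1<\mu_n$; otherwise $\alpha^*=1$ and $\gamma^*=0$.

**Remark 3.2.** The derivation of (7) in [8, (13)] equates $\|(1-\alpha)I-i\alpha K_\omega\|_2$ with $\sqrt{(1-\alpha)^2+\alpha^2\rho^2(K_\omega)}$, and likewise for $L_\delta$. This can fail, because these matrices need not be normal. For $\alpha=\omega=\delta=1$ and

$$W=\begin{pmatrix}1&-1\\-1&4\end{pmatrix},\qquad T=\begin{pmatrix}1&1\\1&4\end{pmatrix},\qquad\text{we get}\quad K_1=L_1=\begin{pmatrix}0&1\\ \frac14&0\end{pmatrix},$$

which has norm $1$ and spectral radius $\frac12$. The proof above works with eigenvalues and avoids this step, so the theorem of [8] stands as stated.

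## 4. Comparison of the TSP iteration method with the PFPAE one

The comparison in [8, Theorems 4.1 and 4.2] uses four alternative sufficient conditions. Formula (6) replaces them by one condition that is both necessary and sufficient. Let $G(\alpha,\omega)=(1-\alpha)I-i\alpha K_\omega$ be the iteration matrix of (2). One TSP step requires two linear solves, so, as in [8], we compare it with two PFPAE steps.

**Theorem 4.1.** *Under the assumptions of Theorem 3.1,*

$$\min_{\alpha>0}\gamma(\alpha,\omega,\delta)<\min_{\alpha>0}\rho\big(G(\alpha,\omega)^2\big)\quad\Longleftrightarrow\quad|\psi-m|<|\varphi-m|.$$

*If $W$ and $T$ are nonzero, one TSP step with parameters $(\alpha^*,\omega^*,\delta^*)$ is identical to two PFPAE steps with parameters $(\alpha^*,\omega^*)$.*

**Proof.** By (5), $\rho(G(\alpha,\omega)^2)=(1-\alpha)^2+\alpha^2\rho^2(K_\omega)$. This is the bound in (7) with $s$ replaced by $\rho^2(K_\omega)$. The inequality between the minima therefore holds exactly when $s<\rho^2(K_\omega)$, that is, when $\rho(L_\delta)<\rho(K_\omega)$. Now apply (6). The last assertion follows from $\omega^*\delta^*=1$ and Remark 2.1. ■

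## 5. Concluding remarks

The convergence theorem and the quasi-optimal parameters of the TSP iteration method both follow from the diagonal form (5). For nonzero $W$ and $T$, the bound $\gamma$ is smallest when both scalings rotate $A$ by the midpoint of its phases. The convergence factor is then exactly $\sin^2h$, where $2h$ is the spread of the phases.

As in [8], the quantity minimized here is the bound $\gamma$, and its minimum point need not minimize the spectral radius. For example, let $W=I$ and $T=\operatorname{diag}(\mu_1,\mu_2)$ with $0<\mu_1<\mu_2$. Then (8) gives $\mathcal T(1,1/\mu_1,\mu_2)=0$, whereas $\gamma^*>0$. We do not address the problem, raised in [8], of finding the truly optimal parameters.
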